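\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\sv}{\mathsf{s}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title[Extreme Eigenvalues of Block-Hankel Matrices]
{Extreme Eigenvalues of Block-Hankel Gaussian Random Matrices with a
Logarithmic Number of Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60B20; Secondary 60F10, 15B05}
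\keywords{Large random matrices, Hankel matrices, extreme eigenvalues, large
deviations.}

\begin{abstract}
This paper locates the extreme eigenvalues of $\W\W^H$, where $\W$ stacks $M$
Hankel matrices of size $L\times N$ built from independent stationary complex
Gaussian sequences, when $ML/N\to c>0$ and $(\log N)/M\to\beta\in(0,\infty)$.
The spectral densities are assumed equicontinuous and bounded above and below,
and at each frequency their values have a limit distribution and no spike. It
is shown that the largest eigenvalue and, if $c<1$, the smallest one converge
in probability to positive finite limits, characterized by a mountain pass
problem for operators on $L^2[0,1]$. For white noise the limits lie outside the
Marchenko--Pastur support, and equal
$(1\pm\sqrt c)^2(1\pm\sqrt c\,\beta+o(\beta))$ as $\beta\to0$. The constant in
this expansion comes from the Benjamin--Ono soliton.
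\end{abstract}
\maketitle

\section{Introduction}

\subsection{The addressed problem and the main results}

Let $(X_m(n))_{n\in\mathbb Z}$, $m\ge1$, be independent stationary circular
complex Gaussian sequences with spectral densities $\mathcal S_m$ on
$\mathbb R/\mathbb Z$. We study the $ML\times N$ block-Hankel matrix $\W$ with
entries
\[
\W_{(m,i),t}=N^{-1/2}X_m(t+i),\qquad 1\le m\le M,\quad 0\le i<L,\quad
1\le t\le N,
\]
and the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_{ML}$ of
$\HH=\W\W^H$. Loubaton and Mestre \cite{LM} proved that their empirical
distribution has a deterministic equivalent when $ML/N\to c$ and $M\to\infty$,
however slowly $M$ grows. We ask where the extreme eigenvalues are when $M$ is
only of the order of $\log N$.

The answer requires a few definitions. Let $\alpha$ be a probability measure
with compact support in $(0,\infty)$, and let $[s_-,s_+]$ be the convex hull of
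this support. For real $w\notin[s_-,s_+]$, put
\[
r_w(s)=\frac{s}{w-s},\qquad \psi(w)=w\Big(1+c\int r_w\,d\alpha\Big),
\qquad\text{so that}\quad \psi'(w)=1-c\int r_w^2\,d\alpha .
\]
Define $w_+$ and, if $c<1$, $w_-$ by
\begin{align*}
\Omega_+&=\{w>s_+:\psi'(w)>0\}=(w_+,\infty),\\
\Omega_-&=\{w<s_-:\psi'(w)>0\}=(-\infty,w_-).
\end{align*}
Function $\psi$ is $1$-Lipschitz on these intervals, and thus extends to
$w_\pm$. The numbers $\psi(w_\pm)$ are the extreme edges of the
Marchenko--Pastur distribution with ratio $c$ and population spectrum $\alpha$.

Let $\phi(u)=-u-\log(1-u)$ for $u<1$ and $\phi(u)=+\infty$ for $u\ge1$. For
$\xi\in\mathbb R$, let $e_\xi\in L^2[0,1]$ be the function
$\tau\mapsto e^{2\ii\pi\xi\tau}$. To a bounded measurable family $A=(A_s)$ in
the cone of positive trace class operators on $L^2[0,1]$, we associate
\begin{gather}
u_A(\xi)=c\int r_w(s)\,\langle e_\xi,A_se_\xi\rangle\,d\alpha(s),\notag\\
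F_w(A)=\int\tr\phi(-A_s)\,d\alpha(s)
-\frac1c\int_{\mathbb R}\phi(u_A(\xi))\,d\xi. \label{eq:F}
\end{gather}
The mountain pass level of $F_w$ is
\begin{equation}\label{eq:I}
I(w)=\inf\Big\{\sup_{0\le t\le1}F_w(tA)\;:\;F_w(A)<0\Big\}\in[0,+\infty].
\end{equation}
Finally, for $\beta>0$ we set
$\Lambda_\pm(\beta;\alpha,c)=\psi(w_\pm(\beta))$, where
\[
w_+(\beta)=\inf\{w\in\Omega_+:I(w)>\beta\},\qquad
w_-(\beta)=\sup\{w\in\Omega_-:I(w)>\beta\}.
\]
In the next statement, $\alpha_\nu$ is the limit distribution of the values
$\mathcal S_m(\nu)$.

\begin{thm}\label{th:main}
Suppose that Assumptions \ref{as:dim} and \ref{as:S} below hold. Let
$k=k_N\ge1$ be integers such that $\frac1M\log(N/k)\to\beta\in(0,\infty)$.
Then, in probability,
\[
\hat\lambda_k\to\max_\nu\Lambda_+(\beta;\alpha_\nu,c)<\infty
\]
and, if $c<1$,
\[
\hat\lambda_{ML+1-k}\to\min_\nu\Lambda_-(\beta;\alpha_\nu,c)>0 .
\]
\end{thm}

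The choice $k=1$ gives the extreme eigenvalues, and taking for $k$ a power of
$N$ describes the sparse tails of the spectrum. For small $\beta$, the
variational problem can be solved to first order.

\begin{thm}\label{th:edge}
If the edge under consideration is regular, i.e. $w_\pm\ne s_\pm$, then as
$\beta\to0$,
\[
\Lambda_\pm(\beta;\alpha,c)
=\psi(w_\pm)+\frac c2\,w_\pm^2\,\psi''(w_\pm)\,\beta+o(\beta).
\]
\end{thm}

Both edges are regular when $\alpha$ has finite support. For white noise,
$\alpha=\delta_1$, $w_\pm=1\pm\sqrt c$ and $\psi''(w_\pm)=\pm2/\sqrt c$, so that
\begin{equation}\label{eq:white}
\Lambda_\pm(\beta;\delta_1,c)
=(1\pm\sqrt c)^2\big(1\pm\sqrt c\,\beta+o(\beta)\big).
\end{equation}
As $\Lambda_\pm$ is monotone in $\beta$, these limits lie outside the
Marchenko--Pastur support for every $\beta>0$. We stress that
\eqref{eq:white} is an expansion of the limit: $\beta$ tends to $0$ after $N$
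has tended to infinity. We do not study fluctuations.

The proof cuts the frequency axis into about $L$ nearly independent windows.
A window produces an eigenvalue beyond $\psi(w)$ with probability roughly
$e^{-MI(w)}$, and the $k$th eigenvalue sits where $Le^{-MI(w)}$ is comparable
to $k$. The windows are analyzed by comparison with the model in which $L$ is
fixed. In that model, at the upper edge, the mountain pass is a second solution
of the canonical equation of \cite{LM}, written in terms of symbols
(Proposition \ref{pr:second}).

\subsection{Motivations}

Matrix $\HH$ is the sample covariance matrix of $L$ consecutive values of $M$
time series. In \cite{LM} it is used to test their independence through
$\log\det\HH$, and it is argued there that $L$ should be as large as the data
permit. For a long record of a moderate number of series, this leads to values
of $(\log N)/M$ that are not negligible: $N=10^5$ and $M=50$ give $0.23$.
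Theorem \ref{th:main} shows that, for $c<1$, the eigenvalues then stay away from
the singularity of the logarithm. It also shows that a white noise test based on
$\hat\lambda_1$ cannot be calibrated at the Marchenko--Pastur edge, and it gives
the correct first order threshold.

\subsection{On the literature}

For white noise, Loubaton \cite{Lo} proved that the extreme non zero eigenvalues
converge to the Marchenko--Pastur edges if $L=O(N^a)$ with $a<2/3$. The general
inequalities of Bandeira, Boedihardjo and van Handel \cite{BBH} have here an
error of order $M^{-1/4}(\log N)^{3/4}$, and thus reach $M\gg(\log N)^3$. Bounds
on $\hat\lambda_1$ for correlated series appear in \cite{LM2}. At the other
extreme, for a single Toeplitz matrix, the norm carries a logarithmic factor
whose constant was found by Sen and Vir\'ag \cite{SV} and, in the rectangular
case, by Onatski \cite{On}. Onatski and Kargin \cite{OK} showed that the
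smallest eigenvalue then tends to $0$. To our knowledge, the limits have not
been determined for $M\asymp\log N$, even for white noise. A logarithmic regime
has been solved for sparse matrices \cite{ADK,TY}, where the outliers are
created by individual rows of large norm.

Several ideas are borrowed. A reduction to small frequency blocks is central in
\cite{SV}; ours is an averaging argument of IMS type. Tilting by a spherical
integral, and adjusting the tilt by continuity, is the method of Guionnet and
Husson \cite{GH}. It has been extended to generalized sample covariance matrices
\cite{Ma}, to variance profiles \cite{DGH}, and to Kronecker matrices and
polynomials in a fixed number of GOE or GUE matrices \cite{GHR1,GHR2}. These are
the closest precedents of Section \ref{sec:ld}. They do not cover the Hankel
structure, so we give full proofs. Variational formulas for the edges and the
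logarithmic potential of block Wishart matrices are given in \cite{MS}. The
description of spectral tails by localized saddle points goes back, in physics,
at least to \cite{ZL}. Finally, inequality \eqref{eq:GN} is the known sharp
Gagliardo--Nirenberg inequality whose optimizer is the Benjamin--Ono soliton
\cite{AT,FL}. We include a short proof of the kind used in \cite{GL}.

\subsection{Assumptions, notations, and background on Marchenko--Pastur
distributions}

\begin{assum}\label{as:dim}
$M\to\infty$, $ML/N\to c\in(0,\infty)$ and $\log N=O(M)$.
\end{assum}

\begin{assum}\label{as:S}
The family $(\mathcal S_m)_{m\ge1}$ is equicontinuous, and uniformly bounded
above and away from $0$. For each $\nu$,
$\frac1M\sum_{m\le M}\delta_{\mathcal S_m(\nu)}$ converges weakly to a measure
$\alpha_\nu$ whose support contains all the values $\mathcal S_m(\nu)$.
\end{assum}

The last condition excludes spikes. Assumption \ref{as:S} holds, for instance,
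if the $\mathcal S_m$ cycle through finitely many positive continuous functions.

\smallskip
\textbf{Notations.} Both edges are treated at once through a sign $\ep=\pm1$,
and $c<1$ is assumed whenever $\ep=-1$. For a matrix $\Y$, whose rows may belong
to any Hilbert space, we put
\[
\sv(\Y)=\max_{\|\p\|=1}\ep\,\|\p^H\Y\| .
\]
This quantity is $1$-Lipschitz for the spectral norm. We write
$\av_L(\nu)=L^{-1/2}(e^{2\ii\pi n\nu})_{0\le n<L}$ and
$\Delta_L(\theta)=L^{-1/2}\sum_{0\le n<L}e^{2\ii\pi n\theta}$, so that
\begin{equation}\label{eq:dir}
\int_0^1|\Delta_L|^2=1,\qquad
|\Delta_L(\theta)|^2\le\min\Big(L,\frac1{4L\theta^2}\Big)\quad
(|\theta|\le1/2).
\end{equation}
Given an integer $d<L/2$, let $\mathbf U_\nu$ be the isometry with columns
$\av_L(\nu+j/L)$, $|j|\le d$. The \emph{window} of $\W$ at frequency $\nu$ is
$\Y_\nu=(\I_M\otimes\mathbf U_\nu)^H\W$. An estimate holds \emph{with
overwhelming probability} (w.o.p.) if, for each $K$, it holds with probability
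at least $1-e^{-KM}$ for large $M$, its constants being allowed to depend on
$K$. We say that $\operatorname{dist}(\alpha,\alpha')\le\eta$ if there is a
coupling $(s,s')$ of $\alpha$ and $\alpha'$ with $|s-s'|\le\eta$ almost surely.

\smallskip
\textbf{Background.} The system
\begin{equation}\label{eq:MP}
t_s(z)=-\frac1{z(1+s\tilde t(z))},\qquad
\tilde t(z)=-\frac1{z\big(1+c\int s\,t_s(z)\,d\alpha(s)\big)}
\end{equation}
has a unique solution made of Stieltjes transforms of probability measures on
$\mathbb R^+$. If $\mu_s$ is the measure associated to $t_s$, then
$\mu=\int\mu_s\,d\alpha(s)$ is the Marchenko--Pastur distribution. By \cite{SC},
$\psi$ maps $\Omega_\ep$ increasingly onto the unbounded component of
$\mathbb R\setminus\operatorname{supp}\mu$ lying on side $\ep$, and
$\tilde t(\psi(w))=-1/w$ for $w\in\Omega_\ep\setminus\{0\}$.

Let $w\in\Omega_\ep$, $x=\psi(w)$ and $B=1+c\int r_w\,d\alpha$. Then $B>0$; for
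$\ep=-1$ this is because $c\int|r_w|\,d\alpha\le\sqrt c$ by the Schwarz
inequality. We have
\begin{gather}
g_s(x):=\int\frac{d\mu_s(\lambda)}{|x-\lambda|}=\frac{\ep}{x-sB},\notag\\
U(x):=\int\log|x-\lambda|\,d\mu(\lambda)
=\int\log|x-sB|\,d\alpha(s)+\frac{B-1-\log B}{c}.\label{eq:U}
\end{gather}
The first formula follows from \eqref{eq:MP}. The right hand side of
\eqref{eq:U} is stationary with respect to $B$, so both sides have the same
derivative in $x$, and both equal $\log|x|+o(1)$ at infinity.

\section{Properties of the mountain pass level}\label{sec:I}

We write $F_w=\mathcal H-\mathcal E_w$ for the two terms of \eqref{eq:F}. Both
are non negative, convex, and vanish at $0$. We recall that $\|e_\xi\|=1$ and
that $\int e_\xi e_\xi^*\,d\xi$ is the identity. Function $u_A$ is continuous
and integrable, has the sign of $r_w$, and its Fourier transform $\hat u_A$ is
carried by $[-1,1]$.

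\subsection{Monotonicity and continuity}

\begin{lem}\label{le:I}
Let $w,w'\in\Omega_\ep$ satisfy $\ep w'<\ep w$.
\begin{itemize}
\item[(i)] There exists $\kappa>1$ such that $I(w')\le I(w)/\kappa$. Moreover,
$I(w')\le\sup_{t\ge0}F_w(tA)$ for each $A\ne0$.
\item[(ii)] $0<\Lambda_\ep(\beta;\alpha,c)<\infty$.
\item[(iii)] $\Lambda_\ep$ is continuous in $(\alpha,c)$, for the distance
$\operatorname{dist}$ on $\alpha$.
\end{itemize}
In particular, $I(w)>\beta$ if $\ep w>\ep w_\ep(\beta)$, and $I(w)<\beta$ if
$\ep w<\ep w_\ep(\beta)$.
\end{lem}

\begin{proof}
We compare two triples $(\alpha_1,c_1,w_1)$ and $(\alpha_2,c_2,w_2)$, and index
the associated objects by $1$ and $2$. Suppose that for some $\kappa>1$ and some
coupling $(s_1,s_2)$,
\begin{equation}\label{eq:hyp}
c_2\le\kappa c_1,\qquad
\frac{c_2r_{w_2}(s_2)}{c_1r_{w_1}(s_1)}\ge\kappa^2\quad\text{almost surely.}
\end{equation}
Given $A$, let $A'_{s_2}=\kappa^{-1}\E[A_{s_1}|s_2]$. By convexity,
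$\mathcal H_2(tA')\le\mathcal H_1(tA)/\kappa$. Since
$|u_{A'}|\ge\kappa|u_A|$ and $\phi(\kappa u)\ge\kappa\phi(u)$, we also have
$\mathcal E_2(tA')\ge\mathcal E_1(tA)$. Hence, for $t\ge0$,
\begin{equation}\label{eq:comp}
F_2(tA')\le F_1(tA)-(1-\kappa^{-1})\mathcal H_1(tA)\le F_1(tA)/\kappa .
\end{equation}
Therefore \eqref{eq:hyp} implies
\begin{equation}\label{eq:comp2}
I_2(w_2)\le I_1(w_1)/\kappa,\qquad \psi_2'(w_2)\le\psi_1'(w_1),
\end{equation}
the second inequality being immediate. The triples $(\alpha,c,w)$ and
$(\alpha,c,w')$ satisfy \eqref{eq:hyp}. If $\sup_tF_w(tA)$ is finite and
$A\neq0$, the middle term of \eqref{eq:comp} tends to $-\infty$ with $t$. This
proves (i).

For (ii), it is enough to show that $I(w)\to\infty$ as $w\to+\infty$ (if
$\ep=1$) or $w\downarrow0$ (if $\ep=-1$). Put
$\rho(\xi)=\int\langle e_\xi,A_se_\xi\rangle d\alpha(s)$ and
$\gamma=cr_w(s_\ep)$. Then $|u_A|\le|\gamma|\rho$, and Jensen's inequality gives
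\[
F_w(A)\ge\int\chi_\gamma(\rho(\xi))\,d\xi,\qquad
\chi_\gamma(y)=\phi(-y)-\phi(\gamma y)/c .
\]
In the two limits, $\gamma$ tends to $0$ or to $-c$, and $\chi_\gamma$ tends to
$\chi(y)=\phi(-y)$ or to $\chi(y)=c^{-1}\log(1+cy)-\log(1+y)$. In both cases
$\chi$ increases to $+\infty$ and $\chi''(0)>0$. Thus, for any $R$, we
eventually have $\chi_\gamma\ge\chi/2$ on $[0,R]$. A segment from $0$ to
$\{F_w<0\}$ then contains a point where $\max\rho=R$. At that point
$|\rho'|\le2\pi R$ by Bernstein's inequality, so $\rho\ge R/2$ on an interval of
length $1/(2\pi)$. Hence $I(w)\ge\chi(R/2)/(4\pi)$.

We prove (iii) for $\ep=1$, the other case being symmetric. Let
$(\alpha_n,c_n)\to(\alpha,c)$. Let $\mathcal O=\{w\in\Omega_+:I(w)>\beta\}$, and
define $\mathcal O_n$ likewise. By (i) these sets are half-lines. Fix
$s_+<w_2<w_1$. For large $n$, \eqref{eq:hyp} holds whichever of $(\alpha,c)$ and
$(\alpha_n,c_n)$ receives index $1$. By \eqref{eq:comp2}, $w_2\in\mathcal O$
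implies $w_1\in\mathcal O_n$, and $w_2\in\mathcal O_n$ implies
$w_1\in\mathcal O$. Thus $\inf\mathcal O_n\to\inf\mathcal O$. The conclusion
follows because $\psi_n$ is $1$-Lipschitz on $\mathcal O_n$ and converges
pointwise to $\psi$ on $(s_+,\infty)$.
\end{proof}

\subsection{Finite dimensional approximation}

Let $\alpha=\sum_a\alpha_a\delta_{\sigma_a}$ have finite support, with all
$\alpha_a>0$. For a family $A=(A_a)$ of positive semidefinite $\ell\times\ell$
matrices, put
\begin{gather*}
u_A^\ell(\xi)=c\sum_a\alpha_ar_w(\sigma_a)\,
\av_\ell(\xi/\ell)^HA_a\av_\ell(\xi/\ell),\\
F_w^\ell(A)=\sum_a\alpha_a\tr\phi(-A_a)
-\frac1c\int_{-\ell/2}^{\ell/2}\phi(u_A^\ell(\xi))\,d\xi
=\mathcal H(A)-\mathcal E^\ell_w(A),
\end{gather*}
and define $I_\ell(w)$ from $F_w^\ell$ as in \eqref{eq:I}. For $\ell>2d$, we
identify $V_d=\operatorname{span}\{e_j:|j|\le d\}$ with a subspace of
$\mathbb C^\ell$ through $e_j\mapsto\av_\ell(j/\ell)$, and we set
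\[
J_{\ell,d}(w)=\inf\Big\{\sup_{t\ge0}F_w^\ell(tA)\;:\;A\ne0,\
\text{each $A_a$ has its range in $V_d$}\Big\}.
\]

\begin{lem}\label{le:disc}
Let $w,w'\in\Omega_\ep$ satisfy $\ep w'<\ep w$, and let $d$ be fixed. Then
\[
\liminf_{\ell\to\infty}J_{\ell,d}(w)\ge I(w'),\qquad
\limsup_{\ell\to\infty}I_\ell(w)\le I(w).
\]
\end{lem}

\begin{proof}
For fixed $j$, $\av_\ell(j/\ell)^H\av_\ell(\xi/\ell)$ converges locally
uniformly to $\langle e_j,e_\xi\rangle$, and it is $O(1/(1+|\xi|))$ on
$|\xi|\le\ell/2$. Take almost minimizers $A^\ell$ of $J_{\ell,d}(w)$, of total
trace $1$, along a subsequence realizing the lower limit. We may assume that
$A^\ell\to A\ne0$. If $t\sup u_A<1$, dominated convergence gives
$F_w^\ell(tA^\ell)\to F_w(tA)$. The other values of $t$ do not affect
$\sup_tF_w(tA)$, because $t\mapsto F_w(tA)$ is left continuous and equals
$-\infty$ when $t\sup u_A>1$. The first claim now follows from Lemma
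\ref{le:I}(i).

Next, let $F_w(A)<0$, and let $A^\ell$ be the compression of $A$ to
$V_{d(\ell)}$, where $d(\ell)\to\infty$ so slowly that
$u^\ell_{A^\ell}\to u_A$ pointwise. Compression lowers the eigenvalues, so
$\mathcal H(tA^\ell)\le\mathcal H(tA)$. By Fatou's lemma,
$\liminf\mathcal E_w^\ell(tA^\ell)\ge\mathcal E_w(tA)$ for each $t$. In
particular $F_w^\ell(A^\ell)<0$ for large $\ell$. For $t\in[t',t'']$ we have
$F^\ell_w(tA^\ell)\le\mathcal H(t''A)-\mathcal E^\ell_w(t'A^\ell)$. Using this
on a fine partition of $[0,1]$, we obtain
$\limsup_\ell\sup_{t\le1}F_w^\ell(tA^\ell)\le\sup_{t\le1}F_w(tA)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:edge}}

Let $w\to w_\ep$ in $\Omega_\ep$. As the edge is regular,
$\delta=\psi'(w)\downarrow0$. Since $1/(w-s)=(1+r_w(s))/w$, we have
\[
b:=\ep+c\int|r_{w_\ep}|^3\,d\alpha=\frac\ep2\,w_\ep\psi''(w_\ep)>0 .
\]
We prove that
\begin{equation}\label{eq:Iedge}
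I(w)\sim\frac{\delta^2}{4cb^2}.
\end{equation}
As $\delta^2\sim2\psi''(w_\ep)(\psi(w)-\psi(w_\ep))$ and $I$ is monotone, this
gives the theorem.

For a real function $u$, put
$Q(u)=\int(\delta+|\tau|)|\hat u(\tau)|^2d\tau$. Splitting the frequencies
according to their signs gives
\[
\int u^3=6\operatorname{Re}\iint_{0<\sigma<\tau}
\overline{\hat u(\tau)}\,\hat u(\sigma)\,\hat u(\tau-\sigma)\,d\sigma\,d\tau .
\]
The Schwarz inequality and the inequality of arithmetic and geometric means
yield
\begin{equation}\label{eq:GN}
\Big|\int u^3\Big|\le\frac3{\sqrt2}\Big(\int|\tau||\hat u|^2\Big)^{1/2}
\int|\hat u|^2\le\sqrt{\frac23}\;\frac{Q(u)^{3/2}}{\delta}.
\end{equation}
We also use the operator $\mathcal T(v)=\int v(\xi)e_\xi e_\xi^*\,d\xi$. It is a
compression of the multiplication by $v$. Hence, for $v\ge0$ and $j\ge1$,
\begin{equation}\label{eq:WH}
\|\mathcal T(v)\|\le\|v\|_\infty,\quad
\tr\mathcal T(v)^j\le\int v^j,\quad
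\tr\mathcal T(v)^2=\int(1-|\tau|)_+|\hat v|^2 .
\end{equation}

\emph{Lower bound.} Let $u=u_A$, and suppose that $Q(u)=3\delta^2y^2/(2b^2)$
with $0\le y\le1$. Since $\hat u$ is carried by $[-1,1]$,
$\|u\|_\infty^2\le2Q(u)\log(1+1/\delta)=o(1)$. The inequality
$\log\det Z\le\tr(Z-1)$, applied to $Z=(1+A_s)(1-Y)$, reads
$\tr\phi(-A_s)\ge\tr A_sY-\tr\phi(Y)$. We take $Y=r_w(s)\mathcal T(u)\ge0$ and
integrate over $s$:
\[
cF_w(A)\ge\int u^2-c\int\tr\phi\big(r_w(s)\mathcal T(u)\big)\,d\alpha(s)
-\int\phi(u).
\]
We expand $\phi(u)=\sum_{j\ge2}u^j/j$, and use \eqref{eq:WH} and
$c\int r_w^2\,d\alpha=1-\delta$, then \eqref{eq:GN}. Uniformly in $A$,
\[
cF_w(A)\ge\frac{1-\delta}2\,Q(u)-\frac{b+o(1)}3\int|u|^3
\ge\frac{\delta^2}{b^2}\,y^2\Big(\frac34-\frac y2-o(1)\Big).
\]
The right hand side is non negative. A segment from $0$ to $\{F_w<0\}$ must
therefore cross $y=1$, where $cF_w\ge(1-o(1))\delta^2/(4b^2)$.

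\emph{Upper bound.} Take the soliton
$v(\xi)=2\delta/(1+4\pi^2\delta^2\xi^2)$, for which
$\hat v(\tau)=e^{-|\tau|/\delta}$ and $Q(v)=\int v^3=\frac32\delta^2$. Put
$A_s=|r_w(s)|\mathcal T(v)$, so that
$\hat u_A=\ep(1-\delta)(1-|\tau|)_+\hat v$. In Fourier variables,
$\tr\mathcal T(v)^3$ and $\int|u_A|^3$ differ from $\int v^3$ by bounded weights
which tend to $1$ on the scale $\tau=O(\delta)$. Both are thus equivalent to
$\frac32\delta^2$. The terms of degree at least $4$ in the expansion of $\phi$
contribute $O(\delta^3)$. The quadratic terms combine into
\[
(1-\delta)\int(1-|\tau|)_+\big[1-(1-\delta)(1-|\tau|)_+\big]\hat v^2
\sim\frac32\delta^2 .
\]
Hence, uniformly for $0\le y\le2$,
\[
cF_w(yA/b)=\frac{\delta^2}{b^2}\Big(\frac34y^2-\frac12y^3+o(1)\Big).
\]
The polynomial has maximum $1/4$ and is negative at $y=2$. This proves
\eqref{eq:Iedge}. \qed

\section{Localization in frequency}\label{sec:loc}

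In this section we only use Assumption \ref{as:dim} and a uniform upper bound on
the spectral densities. In particular, $L$ may be fixed.

\subsection{Norm evaluations}

\begin{lem}\label{le:norm}
(i) Let $\mathbf Z$ have $M$ independent centered circular Gaussian rows, whose
covariances have trace at most $\eta^2$ and norm at most $\eta^2/M$. Then
$\|\mathbf Z\|\le C\eta$ w.o.p., where $C$ depends only on $K$.

(ii) $\|\W\|\le C$ w.o.p., where $C$ depends only on $K$, $c$, the bound on the
densities and $\limsup M^{-1}\log L$.
\end{lem}

\begin{proof}
For a unit vector $\p$, the covariance of $\p^H\mathbf Z$ obeys the same two
bounds, so $\E\exp(M\|\p^H\mathbf Z\|^2/(2\eta^2))\le e^M$. A union bound over a
$1/2$-net with $25^M$ points gives (i).

For (ii), cut the columns of $\W$ into groups of $L$. In each group, every
Hankel block is a submatrix of a cyclic Hankel matrix of size $2L$. Parseval's
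identity then gives $\|\W\|\le\max_{0\le j<2L}\|\mathbf Z_j\|$, where
\[
(\mathbf Z_j)_{m,i}=N^{-1/2}\sum_{n=1}^{2L}X_m(iL+n)e^{-\ii\pi jn/L},
\qquad 0\le i<N/L.
\]
Each sample occurs in at most two entries of $\mathbf Z_j$. The covariance of a
row thus has norm $O(L/N)=O(1/M)$ and trace $O(1)$. We conclude by (i) and a
union bound.
\end{proof}

\subsection{Reduction to windows}

The next lemma is deterministic. Let $1\le h\le N$, $L'=L+h-1$ and
$N'=N+\ep(h-1)$. Let $\W'$ be the block-Hankel matrix with $L'$ rows per block
and normalization $N'^{-1/2}$, built from the same series, whose columns are
indexed by $2-h\le t\le N$ if $\ep=1$ and by $1\le t\le N'$ if $\ep=-1$. Let
$\Y'_\nu$, $\nu\in\Gamma=L'^{-1}\mathbb Z/\mathbb Z$, be its windows.

\begin{lem}\label{le:loc}
Let $\ep y\ge0$, and suppose that $\sv(\Y'_\nu)\le y$ for all $\nu\in\Gamma$
except $n_0$ of them. Then the unit vectors $\p$ of a subspace of codimension at
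most $(2d+1)Mn_0$ satisfy
\[
\ep\sqrt{N/N'}\,\|\p^H\W\|\le y+\zeta\,(|y|+\|\W'\|),\qquad
\zeta=\sqrt{L'/(2hd)} .
\]
\end{lem}

\begin{proof}
Let $\p^{(n)}\in\mathbb C^{ML'}$ be obtained by padding each block of $\p$ with
$n$ zeros on top and $h-1-n$ zeros below, and put
$\p^\nu=h^{-1/2}\sum_{n=0}^{h-1}e^{2\ii\pi n\nu}\p^{(n)}$. For a family of
vectors indexed by $\Gamma$, let $\|\cdot\|_\Gamma$ be the root mean square of
their norms. Averaging over $\Gamma$ removes the cross terms, so
$\|\p^\nu\|_\Gamma=1$ and
\[
\|(\p^\nu)^H\W'\|_\Gamma^2=\frac1h\sum_n\|(\p^{(n)})^H\W'\|^2 .
\]
The entries of $\sqrt{N'}(\p^{(n)})^H\W'$ include those of $\sqrt N\p^H\W$ if
$\ep=1$, and are among them if $\ep=-1$. Therefore
\begin{equation}\label{eq:ims}
\ep\sqrt{N/N'}\,\|\p^H\W\|\le\ep\,\|(\p^\nu)^H\W'\|_\Gamma .
\end{equation}
Let $\q^\nu$ be the projection of $\p^\nu$ on the range of
$\I_M\otimes\mathbf U_\nu$. In the basis $(\av_{L'}(\theta))_{\theta\in\Gamma}$,
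the coordinates of each block of $\p^\nu$ are those of $\p^{(0)}$ multiplied by
$\Delta_h(\nu-\theta)$. By \eqref{eq:dir},
\[
\|\p^\nu-\q^\nu\|_\Gamma^2
\le\frac1{L'}\sum_{d<|j|\le L'/2}|\Delta_h(j/L')|^2\le\zeta^2 .
\]
We impose $\q^\nu=0$ at the $n_0$ exceptional frequencies. These are
$(2d+1)Mn_0$ linear conditions on $\p$. Then
$\ep\|(\q^\nu)^H\W'\|_\Gamma\le y\|\q^\nu\|_\Gamma\le y+\zeta|y|$, and the lemma
follows from \eqref{eq:ims} and the triangle inequality.
\end{proof}

\subsection{Approximation of a window}

We now show that a window depends on $L$ and $N$ essentially through $N/L$ only.
Let $R>2d$ be an integer, $T>0$, and let $(s_m)$ be a bounded positive sequence.
Let $B_m$ be independent complex white noises on $[-R,R]$. We denote by
$\Y^\infty$ the matrix whose row $(m,j)$, $|j|\le d$, is the element of
$L^2[0,T]$ given by
\[
\tau\mapsto\sqrt{s_m/T}\int_{-R}^Re^{2\ii\pi\tau\xi}\,k_j(\xi)\,dB_m(\xi),
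\qquad k_j(\xi)=\int_0^1e^{2\ii\pi(\xi-j)\sigma}d\sigma .
\]

\begin{lem}\label{le:win}
There exists $L_0=L_0(d,R)$ with the following property. Suppose that
$L\ge L_0$, $|N/L-T|\le1/L$, and
$|\mathcal S_m^{1/2}-s_m^{1/2}|\le\eta$ on the arc $[\nu-R/L,\nu+R/L]$ for all
$m$. Then there is a copy $\Y^\infty_\nu$ of $\Y^\infty$ such that, w.o.p. and
uniformly in $\nu$,
\[
|\sv(\Y_\nu)-\sv(\Y_\nu^\infty)|\le C(\eta+R^{-1/2}).
\]
Here $C$ depends only on $K,d,c$ and the bound on $\mathcal S_m$ and $s_m$. The
copies attached to disjoint arcs are independent.
\end{lem}

\begin{proof}
Write $X_m(n)=\int e^{2\ii\pi n\theta}\mathcal S_m(\theta)^{1/2}dZ_m(\theta)$
with independent white noises $Z_m$. Row $(m,j)$ of $\Y_\nu$ has entries
\[
N^{-1/2}\int e^{2\ii\pi t\theta}f(\theta)\,dZ_m(\theta),\qquad
f(\theta)=\Delta_L(\theta-\nu-j/L)\,\mathcal S_m(\theta)^{1/2}.
\]
For any $f$, the covariance of such a row has trace $\int|f|^2$ and norm at most
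$\sup|f|^2/N$. Replace $\mathcal S_m$ by $s_m$ on the arc and by $0$ outside. By
\eqref{eq:dir}, the resulting change $f_0$ in $f$ satisfies
$\int|f_0|^2\le\eta^2+C/R$ and $\sup|f_0|^2\le L(\eta^2+C/R^2)$. Lemma
\ref{le:norm}(i), applied for each $j$, shows that $\Y_\nu$ changes by at most
$C(\eta+R^{-1/2})$ in norm.

Next, multiply column $t$ by $e^{-2\ii\pi t\nu}$, identify $\mathbb C^N$
isometrically with the step functions of mesh $1/L$ on $[0,N/L]$, and put
$dB_m(\xi)=\sqrt L\,dZ_m(\nu+\xi/L)$. Row $(m,j)$ takes the form of a row of
$\Y^\infty$, with $N/L$ in place of $T$ and with $k_j(\xi)$ replaced by
\[
e^{2\ii\pi\xi(\lceil L\tau\rceil/L-\tau)}\,L^{-1/2}\Delta_L((\xi-j)/L).
\]
Expanding the exponential, we write the difference between this expression and
$k_j(\xi)$ as $\sum_nb_n(\tau)c_n(\xi)$ with
$\sum_n\|b_n\|_\infty\|c_n\|_\infty\le C_{d,R}/L$. By Plancherel's identity, the
difference of the rows has a covariance of trace $O_{d,R}(L^{-2})$ and norm
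$O_{d,R}(L^{-2}M^{-1})$. Finally, replacing $N/L$ by $T$ changes a row, viewed
in $L^2(\mathbb R^+)$, by a vector whose covariance has trace $O(1/(LM))$. By
Lemma \ref{le:norm}(i), these two errors are at most $CR^{-1/2}$ if $L_0$ is
large. The matrix so obtained depends only on the restrictions of the $Z_m$ to
the arc.
\end{proof}

\section{Large deviations for a fixed number of lags}\label{sec:ld}

In this section $L=\ell$ is fixed and $M\ell/N\to c$. Each $\mathcal S_m$ is a
constant $s_m$ taking one of finitely many values $\sigma_a>0$. The class
$\mathcal C_a=\{m\le M:s_m=\sigma_a\}$ has $M_a$ elements, with
$M_a/M\to\alpha_a>0$. We call this the \emph{flat model}, and put
$\alpha=\sum_a\alpha_a\delta_{\sigma_a}$.

\begin{prop}\label{pr:ld}
Let $w\in\Omega_\ep$, $w>0$, and $x=\psi(w)$. For $d<\ell/2$ and each $\eta>0$,
\begin{align}
\limsup\frac1M\log\PP\big(\sv(\Y_0)\ge\ep\sqrt x\big)&\le-J_{\ell,d}(w),
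\label{eq:up}\\
\liminf\frac1M\log\PP\big(\sv(\W)\ge\ep\sqrt x-\eta\big)&\ge-I_\ell(w).
\label{eq:low}
\end{align}
\end{prop}

\subsection{Expectation of a constrained Gaussian integral}

We use one result of \cite{LM}: for bounded deterministic matrices $\mathbf B$
and $z\notin\mathbb R^+$,
\[
\frac1{ML}\tr\big[\big((\HH-z\I)^{-1}-\mathbf T_N(z)\big)\mathbf B\big]\to0
\]
almost surely, where $\mathbf T_N$ is the solution of their canonical equation
in the class of Stieltjes transforms. In the flat model, this equation is solved
by the matrix with diagonal blocks $t_{s_m}(z)\I_\ell$, where $t_s$ solves
\eqref{eq:MP} for the finite $M$ values of $c$ and $\alpha$. We deduce that for
each locally Lipschitz function $f$, w.o.p.,
\begin{equation}\label{eq:glob}
\frac1{M_a}\sum_{m\in\mathcal C_a}f(\HH)^{m,m}
=\Big(\int f\,d\mu_{\sigma_a}\Big)\I_\ell+o(1),
\end{equation}
where $f(\HH)^{m,m}$ is the $m$th diagonal block. Indeed, by Lemma
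\ref{le:norm} we may take $f$ compactly supported, and the quoted result gives
the convergence of the expectation. The map $\W\mapsto f(\W\W^H)$ is Lipschitz
for the Hilbert--Schmidt norm. The left hand side of \eqref{eq:glob} is thus an
$O(1/M)$-Lipschitz function of standard Gaussian variables, and it concentrates
at speed $M^2$.

For $\p=(\p_m)\in(\mathbb C^\ell)^M$, let $G(\p)$ be the family of matrices
$G_a(\p)=M_a^{-1}\sum_{m\in\mathcal C_a}\p_m\p_m^H$. For $x\in\psi(\Omega_\ep)$,
put $\D_x=\ep(x\I-\HH)$. Let $z_x(G)$ be the density of the image of the measure
$\pi^{-M\ell}e^{-\p^H\D_x\p}d\p$ under $\p\mapsto G(\p)$. Then
\[
z_x(G)=v_M(G)\,\big\langle e^{-\p^H\D_x\p}\big\rangle_G ,
\]
where $\langle\cdot\rangle_G$ is the average over $\{G(\p)=G\}$, which is an
orbit of $\prod_aU(M_a)$, and $v_M(G)$ is proportional to
$\prod_a\det G_a^{M_a-\ell}$. The complex Wishart density and Stirling's formula
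give $\log v_M(G)=M\sum_a\alpha_a(\ell+\log\det G_a)+o(M)$.

If $G(\p)=G$, the entries of $\p^H\W$ form a stationary Gaussian sequence whose
spectral density converges uniformly to
\[
\rho_G(\theta)=c\sum_a\alpha_a\sigma_a\,\av_\ell(\theta)^HG_a\av_\ell(\theta).
\]
Let $\mathbf C$ be its $N\times N$ Toeplitz covariance matrix, so that
$\E e^{\ep\p^H\HH\p}=\det(\I-\ep\mathbf C)^{-1}$. Let
$\mathcal D=\{G:\ G_a>0\text{ for all }a,\ \max\ep\rho_G<1\}$. By Szeg\H{o}'s
theorem, uniformly on compact subsets of $\mathcal D$,
\begin{gather}
\E z_x(G)=e^{-M\Phi_x(G)+o(M)},\label{eq:ann}\\
\Phi_x(G)=\sum_a\alpha_a(\ep x\tr G_a-\log\det G_a-\ell)
+\frac\ell c\int_0^1\log(1-\ep\rho_G).\notag
\end{gather}
Define $G^x(A)$ by $G^x(A)_a=g_{\sigma_a}(x)(\I+A_a)$. With $x=\psi(w)$, we have
$\ep xg_s(x)=1+r_w(s)$ and $\ep sg_s(x)=r_w(s)/B$. It follows that
$1-\ep\rho_{G^x(A)}(\theta)=(1-u_A^\ell(\ell\theta))/B$. Using \eqref{eq:U} and
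$\int_{-\ell/2}^{\ell/2}u_A^\ell=c\sum_a\alpha_ar_w(\sigma_a)\tr A_a$, we obtain
\begin{equation}\label{eq:key}
\Phi_x(G^x(A))=\ell U(x)+F_w^\ell(A)\qquad\text{if }\max u_A^\ell<1 .
\end{equation}

\subsection{Proof of (\ref{eq:up})}

Fix $J<J_{\ell,d}(w)$. By \eqref{eq:key}, the open set
$\{G\in\mathcal D:\Phi_x(G)>\ell U(x)+J\}$ meets each half-line
$\{G^x(tA):t\ge0\}$ for which $A\ne0$ has its range in $V_d$. The directions of
these half-lines form a compact set. Hence there are a compact subset
$\mathcal K$ of this open set and $\zeta>0$ such that each half-line contains
the center of a ball of radius $\zeta$ included in $\mathcal K$.

Suppose that $\sv(\Y_0)\ge\ep\sqrt x$. Then there is $\vv\ne0$, with blocks in
$V_d$, such that $\vv^H\D_x\vv\le0$. We rescale $\vv$ so that the ball of radius
$\zeta$ around $G^x(0)+G(\vv)$ lies in $\mathcal K$. In particular
$\|\vv\|^2=O(M)$.

Let $\delta_0$ be the distance from $x$ to $\operatorname{supp}\mu$, and let
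$f(\lambda)=1/\max(\ep(x-\lambda),\delta_0)$, so that $\D_x\le f(\HH)^{-1}$. We
work on the event where \eqref{eq:glob} holds for $f$ and $\log f$. Given $\W$,
let $\q$ be a circular Gaussian vector with covariance $f(\HH)$. Then
$G(\q+\vv)$ has mean $G^x(0)+G(\vv)+o(1)$ and variance $O(1/M)$, so it lies in
$\mathcal K$ with probability $1-o(1)$. By symmetry,
$\operatorname{Re}\vv^H\D_x\q\le0$ with probability at least $1/2$, and in that
case
\[
(\q+\vv)^H\D_x(\q+\vv)\le\q^Hf(\HH)^{-1}\q .
\]
The change of variable $\p=\q+\vv$ therefore gives
\[
\int_{\mathcal K}z_x(G)\,dG\ge\tfrac14\det f(\HH)=e^{-M\ell U(x)+o(M)} .
\]
By \eqref{eq:ann}, the expectation of the left hand side is at most
$e^{-M(\ell U(x)+J)+o(M)}$. Markov's inequality proves \eqref{eq:up}. \qed

\subsection{Proof of (\ref{eq:low})}

For $G\in\mathcal D$, let $\PP_G$ be the law with density
$R_G=z_x(G)/\E z_x(G)$ with respect to $\PP$. This density does not depend on
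$x$. We use three properties, each uniform on compact subsets of $\mathcal D$.

(a) \emph{Under $\PP_G$, $\sv(\W)$ has variance $O(1/M)$, and its mean $m(G)$ is
continuous in $G$.} Indeed, $\PP_G$ is a mixture of the Gaussian laws
$\PP_\p\propto e^{\ep\p^H\HH\p}\,\PP$ with $G(\p)=G$. By invariance under
$\prod_aU(M_a)$, they all give the same law to $\sv(\W)$. Under $\PP_\p$, the
covariance of the underlying variables $X_m(n)$ is bounded and continuous in
$\p$. As $\sv(\W)$ is an $O(M^{-1/2})$-Lipschitz function of them, the
Poincar\'e--Nash inequality gives the variance bound.

(b) \emph{An estimate which holds w.o.p. under $\PP$ has, for $K$ large enough,
$\PP_G$-probability tending to $1$.} By Jensen's inequality and the formula for
$\E e^{\ep\p^H\HH\p}$, we have $\E R_G^{1+\omega}\le e^{CM}$ for some
$\omega>0$. It remains to apply H\"older's inequality. The same computation
gives $\E R_G^2\le e^{C\|G\|M}$ when $G$ is small.

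(c) \emph{Let $\delta>0$, and let $y$ range over a compact subset of
$\psi(\Omega_\ep)$. W.o.p., the inequality $\D_y\ge-\delta\I$ implies}
\begin{equation}\label{eq:R}
R_G\le\exp M\big(\Phi_y(G)-\ell U(y)+C_0\delta\big),
\end{equation}
\emph{where $C_0$ depends only on a bound for $\sum_a\tr G_a$.} Indeed, the
integral of $z_y$ over the ball of radius $1/M$ around $G$ is at most
$e^{2\delta\sup\|\p\|^2}\det(\D_y+2\delta\I)^{-1}$, where $\sup\|\p\|^2=O(M)$.
By \eqref{eq:glob} for
$f(\lambda)=\log\max(\ep(y-\lambda)+2\delta,\delta)$, the determinant is at
least $e^{M\ell U(y)-o(M)}$. On the other hand, writing
$\p_m=G_a^{1/2}\p_m^0$ with $G_a(\p^0)=\I$ shows that $\log z_y$ is
$O(M)$-Lipschitz when $\|\W\|\le C$. The integral thus equals
$z_y(G)e^{o(M)}$, and \eqref{eq:R} follows from \eqref{eq:ann}.

Now fix $A$ with $F_w^\ell(A)<0$, and put
$J=\sup_{0\le t\le1}F_w^\ell(tA)\ge0$. We claim that there is $t_1\le1$ such
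that $G^x(t_1A)\in\mathcal D$ and, for large $M$,
\begin{equation}\label{eq:end}
m(G^x(t_1A))>\ep\sqrt x .
\end{equation}
If $\max u_A^\ell<1$, take $t_1=1$. For $y=x$, $G=G^x(A)$ and $\delta$ small,
the exponent in \eqref{eq:R} is negative by \eqref{eq:key}. By (b),
$\PP_G(\D_x\ge-\delta\I)\to0$, and \eqref{eq:end} follows from (a). If
$\max u_A^\ell\ge1$, then $\ep=1$. For $G=G^x(tA)\in\mathcal D$, the mean of
$\p^H\HH\p/\|\p\|^2$ under $\PP_\p$ is
\[
\frac{\tr\mathbf C(\I-\mathbf C)^{-1}}{\|\p\|^2}\longrightarrow
\frac{\ell}{c\sum_a\alpha_a\tr G_a}\int_0^1\frac{\rho_G}{1-\rho_G}.
\]
As $t\uparrow1/\max u_A^\ell$, $1-\rho_G$ decreases to a non negative
trigonometric polynomial which has a zero, so this limit tends to $+\infty$.
Since $\|\W\|^2\ge\p^H\HH\p/\|\p\|^2$, (a) again gives \eqref{eq:end}.

Fix a small $\delta>0$. As $G^y(0)\to0$ when $\ep y\to+\infty$, we can choose
$y_0$ with $\ep y_0>\ep x$ and $\E R^2_{G^{y_0}(0)}\le e^{\delta M}$. Consider
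the path in $\mathcal D$ which first follows $G^y(0)$ from $y=y_0$ to $y=x$, and
then $G^x(tA)$ from $t=0$ to $t=t_1$. Its traces are bounded independently of
$\delta$. On the first part, $\Phi_y(G^y(0))=\ell U(y)$ and $\D_y\ge\D_x$. So
\eqref{eq:R} shows that, at every point $G$ of the path, w.o.p.,
\begin{equation}\label{eq:path}
\D_x\ge-\delta\I\quad\Longrightarrow\quad R_G\le e^{M(J+C_0\delta)} .
\end{equation}

Let $\mathcal A$ be the event in \eqref{eq:low}. If $m(G)\ge\ep\sqrt x$ at the
starting point, then $\PP_G(\mathcal A)\ge1/2$ there, and the Schwarz inequality
gives $\PP(\mathcal A)\ge e^{-\delta M}/4$. Otherwise, by \eqref{eq:end}, the
path contains a point $G$, depending on $M$, with $m(G)=\ep\sqrt x$. By (a) and
(b), with $\PP_G$-probability at least $1/2$, the event $\mathcal A$ occurs,
$\D_x\ge-\delta\I$, and \eqref{eq:path} holds. Hence
$\PP(\mathcal A)\ge\frac12e^{-M(J+C_0\delta)}$. Letting $\delta\to0$ and
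optimizing over $A$ proves \eqref{eq:low}. \qed

\subsection{A second solution of the canonical equation}

The following result explains the meaning of $I_\ell$, and is not needed in the
sequel. Let $\ep=1$, $w\in\Omega_+$ and $x=\psi(w)$. Differentiating $\Phi_x$
shows that $A$ is a critical point of $F_w^\ell$ if and only if the matrices
$\mathbf T_a=-G^x(A)_a$ satisfy
\begin{equation}\label{eq:canon}
\mathbf T_a=\bigg(\sigma_a\int_0^1
\frac{\ell\,\av_\ell(\theta)\av_\ell(\theta)^H\,d\theta}
{1+c\sum_{a'}\alpha_{a'}\sigma_{a'}
\av_\ell(\theta)^H\mathbf T_{a'}\av_\ell(\theta)}-x\I\bigg)^{-1}.
\end{equation}
This is the canonical equation of \cite{LM} at $z=x$, with the $N\times N$
Toeplitz matrices replaced by their symbols. The solution $A=0$ is the
deterministic equivalent.

\begin{prop}\label{pr:second}
Equation \eqref{eq:canon} has a solution with $A\ge0$, $A\ne0$ and
$\max u_A^\ell<1$, and $I_\ell(w)$ is the minimum of $F_w^\ell$ over all such
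solutions.
\end{prop}

\begin{proof}
Let $A\ne0$ and $u=u_A^\ell$. The function
\[
\frac1t\frac d{dt}F_w^\ell(tA)=\sum_a\alpha_a\tr A_a^2(\I+tA_a)^{-1}
-\frac1c\int_{-\ell/2}^{\ell/2}\frac{u^2}{1-tu}
\]
has a negative derivative and tends to $-\infty$ as $t\uparrow1/\max u$. It is
positive at $t=0$, since the Schwarz inequality gives
$\frac1c\int u^2\le(1-\psi'(w))\sum_a\alpha_a\tr A_a^2$. Thus, on each half-line,
$F_w^\ell$ has a single stationary point with $t>0$, which is a non degenerate
maximum. This maximum is a smooth function of the direction, and $I_\ell(w)$ is
its smallest value. In particular, $F_w^\ell\ge I_\ell(w)$ at every non zero
critical point.

Let $A$ be the maximum point on an optimal half-line. The gradient of
$F_w^\ell$ at $A$ has components $\alpha_a\Gamma_a$, where
\[
\Gamma_a=A_a(\I+A_a)^{-1}-r_w(\sigma_a)\int_{-\ell/2}^{\ell/2}
\frac{u(\xi)}{1-u(\xi)}\,\av_\ell(\xi/\ell)\av_\ell(\xi/\ell)^H\,d\xi .
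\]
Optimality of the direction gives $\Gamma_a\ge0$. The integral is positive
definite, so $A_a>0$. Stationarity along the half-line gives
$\sum_a\alpha_a\tr\Gamma_aA_a=0$, and therefore $\Gamma_a=0$ for all $a$.
\end{proof}

\section{Convergence of the extreme eigenvalues}

We now prove Theorem \ref{th:main}. Put
$y(\alpha,c)=\ep\sqrt{\Lambda_\ep(\beta;\alpha,c)}$. By equicontinuity,
$\nu\mapsto\alpha_\nu$ is continuous for $\operatorname{dist}$. By Lemma
\ref{le:I}, $y_*=\max_\nu y(\alpha_\nu,c)$ exists and $\ep y_*>0$. Let
$\sv_k=\hat\lambda_k^{1/2}$ if $\ep=1$, and
$\sv_k=-\hat\lambda_{ML+1-k}^{1/2}$ if $\ep=-1$. We have to show that
$\sv_k\to y_*$ in probability. The hypotheses imply that $L\to\infty$ and
$k=Le^{-\beta M+o(M)}$.

Fix $0<\gamma<|y_*|/10$ and $K>1+\beta+\limsup M^{-1}\log N$. We make the
following choices, in this order.
\begin{itemize}
\item By Lemma \ref{le:I}(iii) and compactness, we choose a rational
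$\omega\in(0,1)$ and $\eta_0>0$ such that
$|y(\alpha,c')-y(\alpha_\nu,c)|\le\gamma$ whenever $c'=(1+\omega)^{\pm1}c$ and
$\operatorname{dist}(\alpha,\alpha_\nu)\le\eta_0$. If $\ep=-1$, we also require
$(1+\omega)c<1$.
\item We choose $d$ so that the error $\zeta(|y|+\|\W'\|)$ of Lemma
\ref{le:loc} is at most $\gamma$ when $L'/h\le2/\omega$, $|y|\le2|y_*|$, and
$\W'$ obeys the bound of Lemma \ref{le:norm}(ii). That bound can be taken the
same for the original model and for the flat models below, whatever $\ell$.
\item We choose $\eta$ and $R$ so that the error in Lemma \ref{le:win} is at
most $\gamma$.
\end{itemize}

To each frequency $\nu_0$ we now attach a flat model. Cover
$\operatorname{supp}\alpha_{\nu_0}$ by finitely many short consecutive
intervals, whose end points are neither atoms of $\alpha_{\nu_0}$ nor values
$\mathcal S_m(\nu_0)$. By Assumption \ref{as:S}, each interval containing some of
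these values has positive mass. Round all the values of an interval to one of
them. This gives a sequence $(s_m)$ as in Section \ref{sec:ld}, with limit
distribution $\alpha$. If the intervals are short enough, then
$\operatorname{dist}(\alpha,\alpha_{\nu_0})\le\eta_0$, and
$|\mathcal S_m^{1/2}-s_m^{1/2}|\le\eta$ for all $m$ on an open arc
$\mathcal V(\nu_0)$ around $\nu_0$.

\subsection{The upper bound}

Take $h=\lceil\omega L\rceil$ in Lemma \ref{le:loc}, so that
$ML'/N'\to c'=(1+\omega)c$. Cover the circle by finitely many arcs
$\mathcal V(\nu_0)$. For large $L$, each arc $[\nu-R/L',\nu+R/L']$ lies in one
of them. Consider the corresponding $\alpha$, and the objects of Section
\ref{sec:I} for $(\alpha,c')$. Choose $w>0$ with $\ep w>\ep w_\ep(\beta)$ and
$\ep\sqrt{\psi(w)}\le y_*+2\gamma$. By Lemmas \ref{le:I} and \ref{le:disc}, we
can fix $\ell\ge L_0$ with $J_{\ell,d}(w)>\beta$.

We apply Lemma \ref{le:win} with $T=N'/L'$, both to $\W'$ and to the flat model
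with $\ell$ lags and $\lfloor\ell T\rfloor$ columns. Together with
\eqref{eq:up}, this gives $\beta'>\beta$ such that, for large $M$ and all $\nu$,
\[
\PP\big(\sv(\Y'_\nu)>y_*+4\gamma\big)\le e^{-\beta'M}.
\]
Let $n_0$ be the number of $\nu\in\Gamma$ for which this event occurs. Then
$(2d+1)M\,\E n_0=o(k)$, so $(2d+1)Mn_0<k$ with probability tending to $1$. Since
$N'/N\to1$, Lemma \ref{le:loc} and the Courant--Fischer formula give
$\PP(\sv_k\le y_*+6\gamma)\to1$.

\subsection{The lower bound}

Let $\nu_0$ satisfy $y(\alpha_{\nu_0},c)=y_*$. Consider the corresponding
$\alpha$, and the objects of Section \ref{sec:I} for $(\alpha,c')$, where now
$c'=c/(1+\omega)$. As $\alpha$ has finite support, its edges are regular, and
$w_\ep(\beta)\in\Omega_\ep$ by \eqref{eq:Iedge}. We can thus choose
$w\in\Omega_\ep$ with $\ep w<\ep w_\ep(\beta)$ and
$\ep\sqrt{\psi(w)}>y_*-2\gamma$. By Lemmas \ref{le:I} and \ref{le:disc}, we can
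fix $\ell\ge L_0$ such that $\omega\ell$ is an integer and $I_\ell(w)<\beta$.

Put $T=N/L$, $h=\omega\ell+1$, $\ell'=(1+\omega)\ell$,
$n'=\lfloor\ell'T\rfloor$ and $n=n'-\ep(h-1)$. The flat model with $\ell$ lags
and $n$ columns has limiting ratio $c'$. By \eqref{eq:low}, it satisfies
$\sv\ge y_*-2\gamma$ with probability at least $e^{-MI_\ell(w)-o(M)}$. When this
happens and the norm bound holds, Lemma \ref{le:loc} with $n_0=0$ shows that one
of the $\ell'$ windows of the flat model with $\ell'$ lags and $n'$ columns
satisfies $\sv>y_*-4\gamma$. Lemma \ref{le:win} then gives $\beta''<\beta$ such
that, for large $M$,
\begin{equation}\label{eq:one}
\PP\big(\sv(\Y^\infty)\ge y_*-5\gamma\big)\ge e^{-\beta''M}.
\end{equation}

We return to $\W$. Inside $\mathcal V(\nu_0)$ we can place a number of order $L$
of disjoint arcs $[\nu-R/L,\nu+R/L]$ with $\nu\in L^{-1}\mathbb Z$. The copies
$\Y_\nu^\infty$ of Lemma \ref{le:win} are independent. The number $n_1$ of those
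which realize the event in \eqref{eq:one} is binomial, and $\E n_1/k\to\infty$.
Hence $n_1/k\to\infty$ in probability. By the choice of $K$, the approximation
of Lemma \ref{le:win} holds for all these windows simultaneously with
probability tending to $1$.

The ranges of the corresponding $\mathbf U_\nu$ are orthogonal. We thus obtain
orthonormal vectors $\p_1,\dots,\p_{n_1}$ with
$\ep\|\p_i^H\W\|\ge y_*-6\gamma$. Consider the convex function
\[
f(\lambda)=\big(\ep\lambda-\ep(y_*-7\gamma)^2\big)_+ .
\]
By Jensen's inequality, $\tr f(\HH)\ge\sum_if(\p_i^H\HH\p_i)\ge c_0n_1$ for a
constant $c_0>0$. By Lemma \ref{le:norm}, $f$ is bounded on the spectrum of
$\HH$ w.o.p. With probability tending to $1$, at least $k$ eigenvalues therefore
satisfy $f(\lambda)>0$, that is, $\ep\sqrt\lambda>y_*-7\gamma$. This means that
$\PP(\sv_k\ge y_*-7\gamma)\to1$. Since $\gamma$ is arbitrarily small, Theorem
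\ref{th:main} is proved. \qed

\end{document}
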